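# Crowdsourcing Exploration without Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform can steer short-lived consumers toward exploration by committing to a coarse recommendation policy. We ask how much of the resulting gain survives when the platform, though benevolent, cannot commit. We study a discounted two-provider Bernoulli bandit in which one provider is the ex ante favorite, messages are unverifiable, and consumers observe nothing about earlier periods. When the platform privately knows the favorite's quality, we bound the best equilibrium between two static quantities that do not depend on the discount factor. In particular, no equilibrium gains more than perfect information would on the best event on which a *single* consumer could be persuaded to explore. When both qualities must be learned, priors are Beta, and the favorite's prior has a fixed mean and large weight $n$, every equilibrium gains at most $e^{-cn}$ per period, at every discount factor. With commitment, a patient platform's gain stays bounded away from zero. Using a public coin, we construct equilibria showing that the exponential order is correct for a patient platform.

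*Key words:* incentivized exploration, cheap talk, value of commitment, multi-armed bandit

## 1. Introduction

A review platform that maximizes consumer surplus seems to have little reason to deceive its users. Yet it values the information that a purchase generates, and the purchaser does not. Papanastasiou, Bimpikis and Savva (2018; henceforth PBS) show how a designer can manage this conflict by committing to recommendations that pool exploration with exploitation. In their §5.4 they observe that commitment is dispensable when one provider's quality is commonly known. They add that this does not extend to their general problem, but leave the size of the loss unexamined.

One might expect the loss to be small for a patient designer. With commitment, he can explore a little, use what he learns to make further recommendations attractive, and eventually learn everything. The time this takes is negligible as the discount factor approaches one. Could a designer without commitment build up his influence in the same way?

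We show that the time required is then no longer negligible. A designer who expects to be followed many times in the near future wants to try the less promising provider in nearly every state, so today's consumer will not follow him. He is credible only if his next opportunities are distant *in discounted terms*. The more patient he is, the more distant they must be.

Write $p_A,p_B$ for the providers' qualities and $\mu_A>\mu_B$ for their prior means. Measure payoffs by the per-period gain over always using $A$. With commitment, a patient designer gains $E(p_B-p_A)^+$, provided $P(p_A<\mu_B)>0$.

We first consider a simple case in which the designer privately knows $p_A$. For every discount factor, the best equilibrium gain lies between
$$E(\mu_B-p_A)^+\qquad\text{and}\qquad E\big[(p_B-p_A)^+\,\mathbf 1\{p_A\le a^*\}\big],$$
where $E[p_A\mid p_A\le a^*]=\mu_B$. (This form of the upper bound assumes that $p_A$ has a positive density; §5 treats arbitrary priors.) The event $\{p_A\le a^*\}$ is the largest on which the first consumer could be persuaded to try $B$. Equilibrium exploration may spread far beyond it, but the additional value is offset by delay.

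We then turn to the general model of PBS, in which both qualities are learned and priors are Beta. Fix the prior of $B$ and the mean of $A$, and let the prior of $A$ be worth $n$ reviews. For large $n$, every equilibrium gains at most $e^{-cn}$, uniformly in the discount factor. In the patient limit the best equilibrium gains $e^{-\Theta(n)}$. Against a favorite with a long public record, commitment therefore accounts for all but an exponentially small share of a patient platform's value.

The upper bounds cover mixed and nonstationary equilibria, with or without a public coin. The lower bounds use such a coin.

## 2. Related Literature

Exploration through recommendations was introduced by Kremer et al. (2014) and Che and Hörner (2018). It was developed for stochastic rewards by PBS, Mansour et al. (2020), and Sellke and Slivkins (2023). This work optimizes over policies to which the principal commits, an assumption that Slivkins (2024) lists among the standard but strong ones. Our cutoff $a^*$ corresponds to the first cutoff of the policy of Kremer et al. In their policy it marks where exploration starts. Here it bounds the value of the whole process.

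The closest work without commitment that we know of, apart from the remark in PBS, is by Smirnov and Starkov (2025). Their senders are altruistic reviewers, each of whom speaks once, and the wish to induce experimentation makes communication noisy, as in Crawford and Sobel (1982). Our sender is long-lived, retains what he withholds, and chooses when to explore. We bound his payoff over all equilibria.

A further literature asks whether repetition can replace the commitment assumed in Bayesian persuasion (Kamenica and Gentzkow 2011); see Best and Quigley (2024) and Jain (2026). In our setting the sender learns through the receivers' actions, and this is the only source of his bias.

Several tools come from bandit theory. The recursion for the advantage of one arm over the other is in the style of Berry (1972). Lemma 2 is inspired by Kelly's (1981) finding that a very patient decision maker favors the arm with fewer failures. Its proof treats policies as lattice paths, as in Mandelbaum (1986).

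## 3. Model Description

Providers $A$ and $B$ have independent qualities $p_A,p_B\in[0,1]$, with means $\mu_A>\mu_B$ and $P(p_A<\mu_B)>0$. Given the qualities, each use of provider $i$ yields an independent Bernoulli$(p_i)$ reward. We consider two cases.

* In the *simple case*, the priors are arbitrary and the designer observes $p_A$ at the outset. Consumers do not.
* In the *general case*, nobody observes either quality, and $p_i\sim Beta(s_i,f_i)$ with positive integer parameters.

In period $t=1,2,\dots$, a new consumer arrives. She and the designer observe an independent uniform variable $U_t$, the public coin. The designer sends any message from a finite set with at least two elements. The consumer, knowing only $t$, $U_t$ and the message, chooses a provider $y_t$. The designer then observes her choice and reward.

Each consumer maximizes her expected reward. The designer maximizes the expected sum of rewards, with weights $w_t=\delta^{t-1}$ for some $\delta\in(0,1)$. An *equilibrium* is a Bayes–Nash equilibrium, so our upper bounds apply to every refinement. Since the coin can be ignored, they also apply to the game without it.

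Define the period-$t$ *surplus* and the *gain* by
$$\sigma_t=E\big[(p_B-p_A)\mathbf 1\{y_t=B\}\big],\qquad \Gamma=(1-\delta)\sum_{t\ge1}w_t\sigma_t .$$
In the notation of PBS, $\Gamma=(1-\delta)(\pi-\pi^{NI})$. Let $\Gamma^{CT}(\delta)$ be the supremum of $\Gamma$ over equilibria. Let $\Gamma^{C}(\delta)$ be the supremum when the designer can commit to an incentive-compatible recommendation policy. We write $H=1/(1-\delta)$.

## 4. Analysis Preliminaries

**Equilibrium and Trust.** The designer's state $x_t$ consists of the two outcome records in the general case, and of $p_A$ and $B$'s record in the simple case. Let $\Delta(x)=E[p_B-p_A\mid x]$. Let $P_i$ be the transition operator for one use of provider $i$, so that $P_A$ is the identity in the simple case.

A *trust sequence* is a sequence $\alpha=(\alpha_t)$ in $[0,1]$. Period $t$ is *active* if $\alpha_t>0$. In the *$\alpha$-bandit*, a single decision maker may always use $A$. Provider $B$ is available in period $t$ with probability $\alpha_t$, independently of everything else, and he sees whether it is before acting. He maximizes $\sum_t w_t\sigma_t$. The value functions satisfy
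$$V_t=P_AV_{t+1}+\alpha_th_t^+,\qquad h_t=w_t\Delta+(P_B-P_A)V_{t+1}. \tag{1}$$
Here $h_t$ is the advantage of using $B$. We have $0\le V_t\le w_tH$ and $|h_t|\le w_tH$.

LEMMA 1. *(i) For every equilibrium there are a trust sequence $\alpha$ and functions $\rho_t$ with values in $[0,1]$ such that $P(y_t=B\mid x_t)=\alpha_t\rho_t(x_t)$ and, in every active period,*
$$\mathbf 1\{h_t(x_t)>0\}\le\rho_t(x_t)\le\mathbf 1\{h_t(x_t)\ge0\}\quad\text{a.s.}$$
*Moreover, $\sigma_t=\alpha_tE[\rho_t(x_t)\Delta(x_t)]\ge0$ for all $t$.*

*(ii) If an optimal policy of an $\alpha$-bandit has $\sigma_t\ge0$ for all $t$, then some equilibrium has the same surpluses.*

Proofs appear in the Appendix. The condition $\sigma_t\ge0$ is the incentive constraint of PBS. The new requirement is that the recommendations be optimal for the designer, given when he expects to be followed.

**The Commitment Benchmark.** The next statement is essentially known. Its proof uses the hidden-exploration device of Mansour et al. (2020).

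PROPOSITION 1. *In both cases, $\lim_{\delta\to1}\Gamma^C(\delta)=\Gamma^*:=E(p_B-p_A)^+$.*

## 5. Simple Case: Established Provider A

### 5.1. The Limits of Cheap Talk

Consider a designer who must persuade only one consumer to try $B$. If she does, he learns $p_B$ exactly and can direct everyone to the better provider. His best flow gain is
$$\overline\Gamma=\sup\Big\{E\big[\rho(p_A)(p_B-p_A)^+\big]:\ 0\le\rho\le1,\ \ E\big[\rho(p_A)(\mu_B-p_A)\big]\ge0\Big\}.$$

PROPOSITION 2. *In the simple case, $\Gamma^{CT}(\delta)\le\overline\Gamma$ for every $\delta$. If $p_A$ has a positive density on $(0,1)$, then*
$$\overline\Gamma=E\big[(p_B-p_A)^+\mathbf 1\{p_A\le a^*\}\big],$$
*where $a^*\in(\mu_B,1)$ solves $E[p_A\mid p_A\le a^*]=\mu_B$.*

In particular, $\overline\Gamma<\Gamma^*$ for every pair of Beta priors with $\mu_A>\mu_B$, however close the means.

For intuition, suppose each consumer either follows the designer or ignores him. A designer who passes up his first opportunity to try $B$ could have moved his whole plan forward by one opportunity. His refusal shows that advancing the plan is not profitable. But each later consumer earns a nonnegative surplus, so in aggregate advancing the plans is worth at least one period's interest on the platform's value. That interest must come from the designer types who did take the first opportunity, and the first consumer's constraint limits their mass. The proof extends this accounting to mixed equilibria through a potential function.

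Under full disclosure, $B$ is tried only when $p_A\le\mu_B$. For regular priors, the value that cheap talk can create is comparable to the value available on that event.

COROLLARY 1. *In the simple case, if $p_A$ has a positive log-concave density on $(0,1)$, then for every $\delta$,*
$$\Gamma^{CT}(\delta)\le e\cdot E\big[(p_B-p_A)^+\mathbf 1\{p_A\le\mu_B\}\big].$$

### 5.2. What Cheap Talk Secures

An uninformative equilibrium always exists. It is less clear that any equilibrium retains a positive gain as $\delta\to1$, because the designer's wish to explore grows with his patience. The next result covers both cases. Let $a_T$ be the designer's posterior mean of $p_A$ after $T-1$ uses of $A$.

PROPOSITION 3. *In both cases, for every $\delta$ and $T\ge1$, there is an equilibrium (using the public coin) with*
$$\Gamma\ge\delta^{T-1}E(\mu_B-a_T)^+.$$
*Hence, with $\underline\Gamma=E(\mu_B-p_A)^+$, we have $\Gamma^{CT}(\delta)\ge\underline\Gamma$ for every $\delta$ in the simple case, and $\liminf_{\delta\to1}\Gamma^{CT}(\delta)\ge\underline\Gamma$ in the general case.*

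In this equilibrium, trust is withheld only after periods with zero surplus. Postponing the plan by one opportunity therefore costs exactly one period's interest. It also frees the first opportunity for a myopic choice. Since the designer prefers not to postpone, the interest is at least the value of that choice.

EXAMPLE 1. Take the priors of Example 2 in PBS, $p_A\sim Beta(10,2)$ and $p_B\sim Beta(2,2)$, and let the designer know $p_A$. Then $a^*\approx0.555$ and
$$\underline\Gamma\approx0.00028,\qquad\overline\Gamma\approx0.00144,\qquad\Gamma^*\approx0.00916 .$$
A patient designer without commitment keeps between 3% and 16% of the commitment gain.

EXAMPLE 2. Let $p_B$ be uniform. Let $p_A=0$ with probability $\epsilon\in(0,0.4)$ and $p_A=0.9$ otherwise. Propositions 2 and 3 give
$$0.5\,\epsilon\le\Gamma^{CT}(\delta)\le0.50625\,\epsilon\quad\text{for every }\delta,$$
whereas $\Gamma^*\ge0.005$ for every $\epsilon$. If $0.9$ is replaced by $a\in(0.9,1)$, the ratio of the bounds is $1+(1-a)^2/(2a-1)$, which tends to one as $a\to1$. Thus neither bound can be improved by a constant factor.

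## 6. General Case

When $p_A$ must also be learned, the argument of §5.1 fails for two reasons. The designer cannot advance his plan, because it depends on outcomes of $A$ that he has not yet seen. He may also want to explore $A$, which could make his recommendations of $B$ more selective. The next result shows that neither effect rescues cheap talk when $A$ has a long public record.

PROPOSITION 4. *Consider the general case. Fix $B$'s prior and $d>0$. There are $c>0$ and $n_0$ such that, whenever $n=s_A+f_A\ge n_0$ and $\mu_B+2d\le\mu_A\le1-2d$,*
$$\Gamma^{CT}(\delta)\le e^{-cn}\qquad\text{for every }\delta\in(0,1).$$
*For the same priors,*
$$\liminf_{\delta\to1}\Gamma^{CT}(\delta)\ge(\mu_B/2)^n,\qquad \lim_{\delta\to1}\Gamma^{C}(\delta)\ge E(p_B-1+2d)^+>0 .$$

The key step is a property of $\alpha$-bandits. A fixed number of expected opportunities in the near future makes the designer strictly prefer an untried $B$ today, whatever the trust sequence does later.

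LEMMA 2. *Fix $B$'s Beta prior and $d>0$. There is a constant $C$ such that the following holds for all $\delta$, $\alpha$ and $t$. Let $x$ be a state in which $B$ is untried and the posterior of $p_A$ is $Beta(s,f)$, with $f\ge20(f_B+3)$ and $f/(s+f)\ge d$. If*
$$\sum_{t\le u\le t+H/C}\alpha_u\ge2C, \tag{2}$$
*then $h_t(x)>0$.*

The lemma is delicate because a patient designer expects to sample both providers many times, and may be nearly indifferent about the order. We must determine the sign of $h_t$ even when it is very small.

Given the lemma, Proposition 4 follows from a comparison of two rates. The probability that $B$ has been tried starts exponentially small in $n$, and grows by at most a constant factor per unit of trust. It therefore takes order $n$ units of trust to become appreciable. Until then, (2) must fail in every active period, since otherwise the recommendation of $B$ would be almost uninformative. Every $2C$ units of trust thus use up a fixed amount of discounted time, and the total discount is exponential in $n$.

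## 7. Conclusion

With commitment, the consumers' incentive constraints impose a start-up cost that a patient platform can ignore. Without it, in the settings above, they impose a loss that does not vanish with patience and can approach the platform's entire value. This happens even though the platform's only objective is its users' welfare.

Several questions remain. We have not determined the best equilibrium gain exactly. Proposition 4 requires large $n$, and its constants are far from optimal. We do not know whether Proposition 3 holds without the public coin. Finally, our consumers cannot verify reviews or inspect past recommendations. The bounds indicate how much may be at stake in giving them the means to do so.

## Appendix. Proofs

Where convenient, we draw each provider's outcomes in advance as an infinite *stack*, whose $j$th entry is revealed at the provider's $j$th use.

### Proof of Lemma 1

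(i) The coin $U_t$ is independent of the qualities, and $\mu_A>\mu_B$. So for almost every value $u$ of the coin, some message sent with positive probability makes $A$ strictly better for the consumer. She chooses $A$ after that message.

Let $\bar\alpha_t(u)$ be the largest probability, over all messages, with which she chooses $B$. By mixing, the designer can induce exactly the probabilities in $[0,\bar\alpha_t(u)]$. Later consumers observe nothing from period $t$. His Bellman equation is therefore (1), with $\alpha_t=E\bar\alpha_t(U_t)$.

A best response must almost surely induce probability $\bar\alpha_t(U_t)$ when $h_t(x_t)>0$ and probability zero when $h_t(x_t)<0$. Since $U_t$ is independent of $x_t$, the function $\rho_t(x_t)=P(y_t=B\mid x_t)/\alpha_t$ has the stated properties. In inactive periods take $\rho_t=0$. Finally, $\sigma_t\ge0$ because the consumer could always choose $A$.

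(ii) Treat $B$ as available when $U_t\le\alpha_t$. In that event the designer recommends the policy's action and the consumer follows, reading any other message as $A$. Otherwise the designer sends a fixed message, and the consumer chooses $A$ whatever she hears.

The designer faces the $\alpha$-bandit, so he is best responding. Following a recommendation of $B$ is optimal because $\sigma_t\ge0$. Following a recommendation of $A$ is optimal because $\alpha_t(\mu_B-\mu_A)-\sigma_t\le0$. □

### Proof of Proposition 1

Clearly $\Gamma\le\Gamma^*$. Since $a_T\to p_A$ in $L^1$, we may fix $T$ with $\zeta=E(\mu_B-a_T)^+>0$.

Recommend $A$ before $T$. In period $t\ge T$, recommend a uniformly random provider with probability $\epsilon_t=\zeta/(2t)$. Otherwise recommend the provider with the higher posterior mean.

Since $\Delta(x_t)$ is a martingale, $E\Delta(x_t)^+\ge\zeta$ for $t\ge T$. Hence $\sigma_t\ge(1-\epsilon_t)\zeta-\epsilon_t\ge0$, and both recommendations are incentive compatible as in Lemma 1(ii). Both providers are almost surely used infinitely often, so $\Delta(x_t)\to p_B-p_A$ and $\sigma_t\to\Gamma^*$. The policy does not depend on $\delta$, so its gain tends to $\Gamma^*$. □

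### Proof of Proposition 2

Fix an equilibrium and apply Lemma 1. If no period is active, then $\Gamma=0$. Otherwise let $t_1$ be the first active period.

Put $D=P_B-I$ and $g(x)=E[(p_B-p_A)^+\mid x]$, so that $P_Bg=g\ge\Delta^+$. If $t'<t$ and no period strictly between them is active, then (1) gives $V_{t'+1}=V_t=V_{t+1}+\alpha_th_t^+$. Consequently
$$h_{t'}=(w_{t'}-w_t)\Delta+h_t+\alpha_tDh_t^+. \tag{3}$$

*Step 1: $h_t\le w_tg$.* By (3) for adjacent periods,
$$h_t\le(w_t-w_{t+1})g+(1-\alpha_{t+1})h_{t+1}^++\alpha_{t+1}P_Bh_{t+1}^+ .$$
Thus $\sup_x(h_t-w_tg)^+$ is nondecreasing in $t$. It tends to zero, so it is identically zero.

*Step 2: a potential.* For active $t$, define $\Phi_t=E[h_t^+(x_{t+1})]\ge0$. The state moves according to $P_B$ with probability $\alpha_t\rho_t$, and otherwise stays put. Also $\rho_th_t=h_t^+$ at $x_t$, almost surely. Evaluating all functions at $x_t$, we obtain
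$$\Phi_t=E\big[\rho_t\,(h_t+\alpha_tDh_t^+)\big]=E\big[\rho_t\,\big((1-\alpha_t)h_t^++\alpha_tP_Bh_t^+\big)\big]. \tag{4}$$

Let $t'<t$ be consecutive active periods. Then $x_{t'+1}=x_t$. Using (3) and (4),
$$\Phi_{t'}=E[h_{t'}^+(x_t)]\ge E[\rho_th_{t'}]=(w_{t'}-w_t)\frac{\sigma_t}{\alpha_t}+\Phi_t\ge\frac{1-\delta}{\delta}\,w_t\sigma_t+\Phi_t .$$
The last inequality uses $\sigma_t\ge0$, $\alpha_t\le1$ and $w_{t'}\ge w_t/\delta$. Summing over active periods gives
$$(1-\delta)\sum_{t>t_1}w_t\sigma_t\le\delta\,\Phi_{t_1}.$$

*Step 3: the first active period.* Write $\rho=\rho_{t_1}$. Step 1 and (4) give $\Phi_{t_1}\le E[\rho g]$. We also have $\sigma_{t_1}\le E[\rho g]$. Therefore $\Gamma\le(1-\delta)E[\rho g]+\delta E[\rho g]=E[\rho g]$.

In period $t_1$ provider $B$ is untried, so $\rho$ is a function of $p_A$ alone. The condition $\sigma_{t_1}\ge0$ says that $E[\rho(p_A)(\mu_B-p_A)]\ge0$. Hence $\Gamma\le\overline\Gamma$.

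*Step 4: the cutoff.* Suppose $p_A$ has a positive density. Then $E[p_A\mid p_A\le a]$ increases continuously from $0$ to $\mu_A$ and is less than $a$. So $a^*$ exists and lies in $(\mu_B,1)$.

Put $g_0(a)=E(p_B-a)^+$ and $\lambda=g_0(a^*)/(a^*-\mu_B)\ge0$. The function $\psi(a)=g_0(a)+\lambda(\mu_B-a)$ is nonincreasing and vanishes at $a^*$. For any feasible $\rho$,
$$E[\rho g_0]\le E[\rho\psi]\le E[\psi\,\mathbf 1\{p_A\le a^*\}]=E[g_0\,\mathbf 1\{p_A\le a^*\}].$$
The cutoff rule is feasible and attains this value. □

### Proof of Corollary 1

A real random variable with a log-concave density lies below its mean with probability at least $1/e$ (Grünbaum's inequality; see Lovász and Vempala 2007). The law of $p_A$ given $p_A\le a^*$ is log-concave with mean $\mu_B$. Hence $P(p_A\le a^*)\le e\,P(p_A\le\mu_B)$.

Since $g_0$ is nonincreasing, $E[g_0\mid p_A\le a^*]\le E[g_0\mid p_A\le\mu_B]$. Multiplying the two inequalities and applying Proposition 2 proves the claim. □

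### Proof of Proposition 3

Consider trust sequences with $\alpha_t=0$ for $t<T$ and $\alpha_T=1$. Let $\mathcal S(\alpha)\subset[-1,1]^{\mathbb N}$ be the set of surplus sequences of optimal, possibly randomized, policies of the $\alpha$-bandit. It is nonempty and convex.

*Step 1: $\mathcal S$ has a closed graph in the product topology.* Describe a policy by its occupation probabilities $\lambda_t(k,i)$ of having record $k$ and using provider $i$ in period $t$. There are finitely many records in each period. The feasible arrays are the nonnegative solutions of the linear flow equations that satisfy
$$\lambda_t(k,B)\le\alpha_t\big(\lambda_t(k,A)+\lambda_t(k,B)\big).$$
In the general case each entry is a number in $[0,1]$. In the simple case it is a $[0,1]$-valued function of $p_A$, and we use the weak topology of $L^2$. In both cases the set of arrays is sequentially compact, the constraints pass to limits, and each $\sigma_t$ is continuous.

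By (1), the optimal values for $\alpha$ and $\alpha'$ differ by at most $H\sum_tw_t|\alpha_t-\alpha_t'|$. Limits of optimal arrays are therefore optimal.

*Step 2: a fixed point.* Given $(\alpha,\sigma)$, define
$$z_T=\sigma_T,\qquad z_t=\sigma_t+(1-\alpha_t)z_{t-1}\quad(t>T).$$
Map $(\alpha,\sigma)$ to the set of pairs $(\alpha',\sigma')$ such that $\sigma'\in\mathcal S(\alpha)$ and $\alpha'_{t+1}\in\arg\max_{\beta\in[0,1]}\beta z_t$ for all $t\ge T$. This correspondence has nonempty convex values and a closed graph, on a compact convex subset of a locally convex space. It therefore has a fixed point (Glicksberg 1952).

At the fixed point, every $z_t$ is nonnegative. Suppose otherwise, and take the first $t$ with $z_t<0$. Then $\sigma_t<0$. Also $\alpha_{t+1}=0$, so $\sigma_{t+1}=0$ and $z_{t+1}=z_t<0$. By induction no period after $t$ is active. But then $h_t=w_t\Delta$, and optimality gives $\sigma_t\ge0$, a contradiction.

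It follows that $(1-\alpha_{t+1})z_t=0$, and hence $z_t=\sigma_t$, for all $t\ge T$. Thus
$$\sigma_t\ge0,\qquad\text{and}\qquad\sigma_t>0\ \Rightarrow\ \alpha_{t+1}=1. \tag{5}$$
By Lemma 1(ii), $\sigma$ is the surplus sequence of an equilibrium.

*Step 3: postponement.* Let $\phi$ be an optimal policy generating $\sigma$. Let $\nu(t)$ be the first period after $t$ in which $B$ is available, with $w_\infty=0$. Consider the following alternative policy.

* In period $T$, use $B$ if and only if $\mu_B>a_T$. The outcome of this use of $B$ is drawn separately from the stack and discarded.
* For each available period $t\ge T$, use $B$ in period $\nu(t)$ if and only if $\phi$, run on the same stacks and availabilities, uses $B$ in period $t$.
* Use $A$ in all other periods.

To check feasibility, suppose $\phi$ uses $B$ exactly $j$ times before an available period $t$. Before period $\nu(t)$, the alternative has made those $j$ uses and at most one more. It has therefore used $A$ at least $\nu(t)-2-j\ge t-1-j$ times. So it has seen every outcome on which the period-$t$ decision of $\phi$ depends.

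The time $\nu(t)$ is independent of that decision and of the qualities. By (5), the alternative earns
$$w_TE(\mu_B-a_T)^++\sum_t\sigma_tE[w_{\nu(t)}]=w_TE(\mu_B-a_T)^++\delta\sum_tw_t\sigma_t .$$
This is at most $\sum_tw_t\sigma_t$, which proves the bound.

In the simple case take $T=1$. In the general case let $\delta\to1$ and then $T\to\infty$. □

### Proof of Lemma 2

Start from state $x$, relabel period $t$ as $0$, and use weights $\delta^u$. Since $h_t$ does not depend on $\alpha_t$, we may set $\alpha_0=1$. Suppose $h_t(x)\le0$. Then some deterministic optimal policy $\phi$ uses $A$ in period $0$. We construct a strictly better policy.

*Step 1: scales.* Put $\kappa=f_B+3$. Let $L_0$ be a large integer depending only on $f_B$ and $d$, and set $C=L_0^\kappa$. Let $L$ be the largest integer for which $K=L^\kappa$ satisfies
$$\sum_{0\le u\le H/K}\alpha_u\ge2K. \tag{6}$$
Condition (6) forces $K^2\le H$, so $L$ is finite, and (2) gives $L\ge L_0$. Set
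$$\varepsilon=L^{-1/2},\qquad M=\lceil\sqrt H\,\rceil,\qquad q_i=1-p_i .$$
Constants in $O(\cdot)$ depend only on $f_B$ and $d$. All estimates below hold once $L_0$ is large enough.

Let $o$ be the $K$th available period, and let $\mathcal T=\{o\le H/K\}$. By (6) and the Chernoff bound, $P(\mathcal T^c)\le e^{-K/4}$. On $\mathcal T$ we have $1-\delta^o\le1/K$.

Let $R$ be the number of available periods before the $M$th unavailable one, with $R=\infty$ if there is no such period. We claim that
$$E\min(R,H)\le K^4. \tag{7}$$
This is trivial if $H\le K^4$. Otherwise let $X$ count the available periods in $[0,H/(2K)]$. Maximality of $L$ and $(L+1)^\kappa\le2K$ give $EX\le4K$. Hence $Ee^X\le e^{8K}$, and
$$P(X>\sqrt H)\le e^{8H^{1/4}-\sqrt H}\le1/H.$$
The interval contains at least $H^{3/4}/2\ge\sqrt H+M$ periods, so $X\le\sqrt H$ implies $R\le X$. Thus $E\min(R,H)\le4K+1$, proving (7).

*Step 2: a test for A.* Let $\ell=10\kappa$, so that $f\ge2\ell$. Then
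$$E[q_A^{-\ell}]=\prod_{j=1}^{\ell}\frac{s+f-j}{f-j}\le(2/d)^\ell .$$
By Markov's inequality, $P(q_A<3\varepsilon)=O(K^{-5})$.

Say that the test *passes* if the first $M$ entries of $A$'s stack contain at least $2\varepsilon M$ failures. By Hoeffding's inequality, the probability of passing when $q_A<\varepsilon$ is at most $e^{-2M/L}$. The same bound holds for the probability of not passing when $q_A\ge3\varepsilon$. Since $L\le H^{1/8}$, this bound is at most $H^{-2}$. Hence the event
$$G_A=\{q_A\ge3\varepsilon\text{ and the test passes}\}$$
satisfies $P(G_A^c)=O(1/K)$.

*Step 3: the deviation.* Let $N$ be the first $j$ such that the first $j$ entries of $B$'s stack contain more than $j/L$ failures, with $N=\infty$ if there is none. If $N<L$, then $N$ is the position of the first failure. If $N\ge L$, the first $L-1$ entries are successes.

The *probe* uses $B$ whenever it is available until it quits, and uses $A$ thereafter. It quits after its $N$th use of $B$ or, if the test does not pass, after its $M$th use of $A$, whichever comes first.

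Let $b(u)$ and $b'(u)$ count the uses of $B$ through period $u$ by $\phi$ and by the probe, on the same stacks and availabilities. The deviation follows the probe until it quits. It then uses $A$ until $\phi$ has caught up in uses of $B$, and follows $\phi$ from then on.

This is feasible. When the probe quits, $b\le b'$. At any later date, $\phi$ has caught up exactly when it has consumed the same initial segments of both stacks as the deviation. The deviator can check this by simulating $\phi$ on the entries he has seen.

The deviation's count of uses of $B$ is $\max(b,b')$. By summation by parts, its payoff exceeds that of $\phi$ by
$$E[(p_B-p_A)Z],\qquad Z=(1-\delta)\sum_{u\ge0}\delta^u\big(b'(u)-b(u)\big)^+ .$$
Note that $0\le Z\le\min(N,H)$, and that $Z\le\min(R,H)$ if the test does not pass.

Let $\mathcal D$ be the event that $\phi$, when $B$'s stack is replaced by all successes, uses $B$ fewer than $L$ times in the first $K$ available periods. The events $G_A$, $\mathcal T$ and $\mathcal D$ are jointly independent of $p_B$ and $B$'s stack. Put $Q=P(G_A\cap\mathcal T\cap\mathcal D)$.

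*Step 4: the gain.* Let $G_B=\{q_B\le1/(2L),\ N=\infty\}$. The variable $q_B$ is distributed as the $f_B$th smallest of $s_B+f_B-1$ independent uniforms, so $P(q_B\le v)\ge v^{f_B}$. The maximal inequality for sample averages, which form a backward martingale, gives $P(N<\infty\mid q_B)\le Lq_B$. Hence $P(G_B)\ge\frac12(2L)^{-f_B}$.

On $G_A\cap G_B$ we have $p_B-p_A\ge1/L$, and the probe never quits. So $b'(u)-b(u)$ counts the opportunities that $\phi$ has declined through period $u$. It declines in period $0$, so $Z\ge1$. If $\mathcal T\cap\mathcal D$ also holds, then $\phi$ declines at least $K-L\ge K/2$ times by period $o$, so $Z\ge\delta^oK/2\ge K/4$.

Averaging these two lower bounds, with $\gamma=(2L)^{-f_B-1}$,
$$E[(p_B-p_A)^+Z]\ge\frac\gamma2P(G_A)+\frac{\gamma K}{8}\,Q. \tag{8}$$

*Step 5: the loss.* We bound $E[Z\,\mathbf 1\{p_B<p_A\}]$ by covering the event with three cases.

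(a) *$q_A<\varepsilon$.* Availability is independent of $q_A$. By (7) and Step 2, the contribution is at most $O(K^{-5})K^4+H\cdot H^{-2}=O(1/K)$.

(b) *$q_A\ge\varepsilon$ and $N\ge L$.* Here $q_B>\varepsilon\ge2/L$. The Chernoff bound gives $P(N>j\mid q_B)\le e^{-\varepsilon j/8}$. Since $Z\le N$, the contribution is $O(Le^{-\sqrt L/8})=O(1/K)$.

(c) *$N<L$.* Here $Z\le L$. The actual run of $\phi$ agrees with its all-success run up to and including its $N$th use of $B$. So on $\mathcal T\setminus\mathcal D$ it has used $B$ at least $N$ times by period $o$, and $Z\le L(1-\delta^o)\le L/K$. The contribution is therefore at most
$$L/K+L\,P(\mathcal T^c)+L\,P(G_A^c)+LQ.$$

Adding the three cases,
$$E[(p_A-p_B)^+Z]\le O(L/K)+LQ. \tag{9}$$

Finally, $L/K=L^{-f_B-2}=O(\gamma/L)$ and $\gamma K=2^{-f_B-1}L^2$. For large $L_0$, the first term of (8) strictly exceeds the first term of (9), and the second term of (8) is at least $LQ$. The deviation is strictly profitable, contradicting the optimality of $\phi$. □

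### Proof of Proposition 4

Fix an equilibrium and apply Lemma 1. Let $a_t$ be the posterior mean of $p_A$ given the first $t-1$ entries of its stack.

A Beta variable whose parameters sum to $n$ is sub-Gaussian with variance proxy $1/(4(n+1))$ (Marchal and Arbel 2017). By Jensen's inequality, so is $a_t$. Hence, for all $t$,
$$P(|a_t-\mu_A|>d)\le\eta:=2e^{-2nd^2}.$$

*Step 1: exploration grows at a bounded rate.* Let $\mathcal N_t$ be the event that $B$ is untried before period $t$ and $|a_t-\mu_A|\le d$. Put
$$v_t=\eta+P(B\text{ is tried before }t),$$
so that $P(\mathcal N_t^c)\le v_t$. On $\mathcal N_t$ we have $\Delta(x_t)\le-d$. Therefore
$$0\le\sigma_t\le\alpha_tv_t-d\,P(\mathcal N_t,\ y_t=B). \tag{10}$$
It follows that
$$v_{t+1}-v_t\le P(\mathcal N_t,\ y_t=B)+\alpha_t\eta\le2\alpha_tv_t/d.$$
With $S_t=\sum_{u<t}\alpha_u$, this gives $v_t\le\eta\,e^{2S_t/d}$.

Call period $t$ *early* if $S_t\le nd^3/2$. The early periods form an initial segment, and on it
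$$\sigma_t\le v_t\le2e^{-nd^2}.$$

*Step 2: trust is sparse in early periods.* Let $t$ be early and active, and suppose (2) holds. On $\mathcal N_t$, the posterior $Beta(s,f)$ of $p_A$ has $f/(s+f)\ge d$ and $f\ge dn$. For large $n$, Lemma 2 gives $h_t(x_t)>0$ on $\mathcal N_t$.

Thus $P(\mathcal N_t,\ y_t=B)\ge\alpha_t(1-v_t)$, and (10) gives $d(1-v_t)\le v_t$. This is false for large $n$. So (2) fails in every early active period.

*Step 3: the delay.* If all periods are early, then $\Gamma\le2e^{-nd^2}$. Otherwise let $\tau$ be the first period that is not early.

Cover the active periods before $\tau$ by windows $[t,t+H/C]$, each starting at the first active period not yet covered. By Step 2, each window carries total trust less than $2C$. Since $S_\tau>nd^3/2$, there are $J>nd^3/(4C)$ windows. Their starting points precede $\tau$ and are more than $H/C$ apart, so $\tau-1\ge(J-1)H/C$. Using $\delta\le e^{-1/H}$,
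$$\Gamma\le2e^{-nd^2}+\delta^{\tau-1}\le2e^{-nd^2}+\exp\Big(\frac1C-\frac{nd^3}{4C^2}\Big).$$
This is at most $e^{-cn}$ for suitable $c>0$ and all $n\ge n_0$, where $c$ and $n_0$ do not depend on $\delta$.

*Step 4: the remaining bounds.* The order-statistic bound used in Lemma 2 gives $P(p_A\le v)\ge v^{s_A}$. Hence
$$\underline\Gamma\ge(\mu_B/2)\,P(p_A\le\mu_B/2)\ge(\mu_B/2)^{s_A+1}\ge(\mu_B/2)^n,$$
and Proposition 3 applies. By Jensen's inequality, $\Gamma^*\ge E(p_B-\mu_A)^+\ge E(p_B-1+2d)^+$, and Proposition 1 applies. □
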